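# Training Wide Deep Networks Under a Path-Norm Constraint Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational complexity of empirical-risk minimization over ReLU networks whose path norm is bounded but whose width is not. With one hidden layer and a fixed input dimension, this problem can be solved in polynomial time. We show that, already in dimension nine, it is NP-complete for every larger fixed depth and PSPACE-complete when the depth is part of the input. Hence, unlimited width makes the problem convex but moves it beyond the complexity classes usually associated with training, unless these classes coincide with PSPACE.

## 1 Introduction

Training a network of prescribed size is hard, and the standard remedy is to stop prescribing the size. Blum and Rivest (1992) show NP-completeness for three threshold units; Froese and Hertrich (2023) show NP-hardness for ReLU networks with two inputs; and Bertschinger et al. (2023) show completeness for the existential theory of the reals $\exists\mathbb R$, a class between NP and PSPACE. These reductions exploit a shortage of units. If the width is free and only the path norm is bounded, the networks of a given depth form a convex class (Neyshabur et al., 2015).

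This leads to the question of how hard such convex training problems are.

For one hidden layer, the answer is largely known. There are hardness results in growing dimension (Neyshabur et al., 2015; Bach, 2017), but Pilanci and Ergen (2020) solve norm-regularized training in polynomial time in every fixed dimension. Prakhya et al. (2025) give a completely positive program of polynomial size in any dimension.

For deep networks, much less is known. Arora et al. (2018) single out globally optimal training beyond one hidden layer as an open direction. Ergen and Pilanci (2023) extend the convex approach to parallel deep networks with a related path regularizer, but their running time is polynomial only if each branch has bounded size. Representer theorems, such as that of Nakhleh and Nowak (2026), ensure that finite width suffices but give no efficient algorithm. To our knowledge, two questions have remained open for fully connected networks of free width. Is training polynomial in fixed dimension? And if not, does it at least stay within NP or $\exists\mathbb R$?

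In this paper, we answer both questions negatively, under the usual complexity assumptions, by classifying the problem at every depth. Our starting point is an idea of Lederer (2020). To study optimization landscapes, he applies Carathéodory's theorem to one row of weights after another and places the resulting networks in disjoint blocks. This represents each unit, on the data, by at most $n+1$ units of the layer below. We read this recursion as a game: one player proposes the representation, and the other player picks the unit to be examined next. The game can be evaluated in polynomial space. Our main work is the converse: we design data that force every good network to contain a winning strategy for a given quantified Boolean formula.

**Guide to the paper.** Section 2 states the results, and Section 5 discusses their scope. Section 3 explains the constructions, and Section 4 collects three lemmas. All proofs are in the Appendix.

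## 2 Deep-Learning Framework and Main Result

We first fix the networks and the computational problem and then state the classification.

### 2.1 Feedforward Neural Networks

Let $\sigma(z):=\max\{z,0\}$, applied entrywise. A *network of depth $l$* on $\mathbb R^d$ is a real-valued function
$$g(x)=\Theta^l\sigma\bigl(\Theta^{l-1}\cdots\sigma(\Theta^0x)\bigr) \tag{1}$$
whose $l$ hidden layers have arbitrary finite widths. Its *path norm* is $P(g):=|\Theta^l|\cdots|\Theta^0|\mathbf 1$, with entrywise absolute values. The constraint $P(g)\le1$ yields the same functions as bounding the $\ell_1$-norm of every row by one (Neyshabur et al., 2015).

Our lower bounds also cover *general networks*. These are finite acyclic graphs of input nodes, ReLU units, and one linear output node. A noninput node $v$ has the preactivation $b_v+\sum_u w_{vu}u$, with an arbitrary bias $b_v$. The path norm is defined by $P(v):=1$ at the inputs and $P(v):=\sum_u|w_{vu}|P(u)$ elsewhere, so biases are free of charge.

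Given data $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb Q^d\times\mathbb Q$ and a budget $B>0$, we consider
$$\mathrm{OPT}:=\min\Bigl\{\sum_{i=1}^n\bigl(g(x_i)-y_i\bigr)^2\ :\ g\text{ of the form (1)},\ P(g)\le B\Bigr\}. \tag{2}$$
The minimum is attained by Proposition 5 below.

### 2.2 Complexity of Training

As is customary in convex optimization, we ask for the optimum to a prescribed number of digits.

**Definition 1 (Training problem).** An instance consists of the data and rational numbers $B>0$, $c\ge0$, $\varepsilon>0$, all in binary, and the depth $l$ in unary. The task is to distinguish $\mathrm{OPT}\le c$ from $\mathrm{OPT}>c+\varepsilon$.

**Theorem 2 (Complexity of training).** *Fix a dimension $d\ge9$. The training problem is*

1. *solvable in polynomial time for $l=1$;*
2. *NP-complete for every fixed $l\ge2$;*
3. *PSPACE-complete if $l$ is part of the input.*

*Statements 2 and 3 also hold if $d$ is part of the input.*

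Statement 1 follows from the known arrangement technique (Pilanci and Ergen, 2020) and is included for comparison. Statements 2 and 3 are new. Their lower bounds come from the following stronger result.

**Theorem 3 (Hard data sets).** *From a quantified Boolean formula, one can compute in polynomial time data in $\mathbb Q^9\times\mathbb Q$, a depth $l_0$ in unary, and rational numbers $B\ge\eta>0$ with the following properties.*

1. *If the formula is true, then for every $l\ge l_0$, a network of the form (1) with path norm $B$ interpolates the data.*
2. *If the formula is false, then every general network with path norm at most $B+\eta$ misses some label by more than $\eta$.*

*If all quantifiers are existential, one can take $l_0=2$.*

Hence, hardness persists with biases, skip connections, and unlimited depth. It applies to minimum-norm interpolation and to any multiplicative approximation of OPT. It also applies to regularized training: for the squared loss plus $\alpha P(g)$ with $\alpha:=\eta^2/(2B)$, the optimal value is at most $\alpha B$ in the first case and at least $\alpha(B+\eta)$ in the second.

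The theorem also limits reformulations. Unless $\exists\mathbb R=\mathrm{PSPACE}$, no polynomial-time procedure turns (2) into a polynomial optimization problem with the same value. This covers semidefinite, completely positive, and mixed binary programs.

Finally, the norm constraint can be replaced by a sign constraint.

**Theorem 4 (Nonnegative weights).** *It is PSPACE-hard to decide whether given data in $\mathbb Q^8\times\mathbb Q$ are interpolated by some general network with nonnegative weights.*

## 3 Underlying Concepts

We first describe the recursion behind the upper bounds. We then introduce games, encode them in networks with many inputs, and compress these inputs into eight.

### 3.1 Carathéodory Trees

Let $X\in\mathbb R^{n\times d}$ have the rows $x_i^\top$. Let $V_l\subset\mathbb R^n$ be the set of vectors $(g(x_1),\dots,g(x_n))$ with $g$ of depth $l$ and $P(g)\le1$. In particular, $V_0=\{Xa:\|a\|_1\le1\}$.

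**Proposition 5 (Carathéodory trees).** *Every $V_j$ is compact and convex, and*
$$V_{j+1}=\Bigl\{\sum_{i=1}^{n+1}a_i\,\sigma(v_i)\ :\ \|a\|_1\le1,\ v_1,\dots,v_{n+1}\in V_j\Bigr\}.$$

This is the sparsification of Lederer (2020), expressed through outputs rather than parameters. The resulting tree has exponentially many nodes, but it can be checked one branch at a time.

### 3.2 Block Games

Boolean variables take the values $+1$ (true) and $-1$ (false).

**Definition 6 (Block games).** A *block game* consists of variables $z_1,\dots,z_N$, split into $R$ consecutive nonempty blocks, and clauses with two or three distinct literals each. The variables are set in order. The *adversary* sets the first variable of each block, and the *prover* sets all others. The prover wins if all clauses are satisfied.

A *fair solution* is a distribution on satisfying assignments under which each variable is uniform conditionally on the earlier blocks.

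We number the literals $1,\dots,K$, where $K:=2N$. Literal $k$ has the negation $\bar k$ and belongs to block $r(k)$. We always count the tautologies $\{k,\bar k\}$ among the clauses.

### 3.3 Positive Networks

**Definition 7 (Positive networks).** A general network is *positive* if all its weights are nonnegative; its biases are arbitrary. The *linearization* $v^{\rm lin}$ of a node $v$ is the affine function that $v$ computes once all ReLUs are replaced by identities. We call $v-v^{\rm lin}$ the *excess* of $v$.

Fix a block game, and consider inputs $\xi=(\xi_0,\xi_1,\dots,\xi_K)$ with unit vectors $e_0,\dots,e_K$. Define
$$\lambda(\xi):=\xi_0+\frac12\sum_{k=1}^K\xi_k,\qquad \delta:=\frac{16^{-N}}{32N},\qquad s_r:=\frac12\Bigl(\frac\delta2\Bigr)^{R-r},\qquad\tau_r:=\delta s_r$$
for $r\in\{1,\dots,R\}$, and put $\tau_0:=0$. The scales increase with $r$. They satisfy $\tau_r<s_r\le1/2$, and $\tau_{r+1}=2s_r$ for $r<R$.

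**Definition 8 (Test points).** There are two kinds of *test points*.

- The *guards* are the origin, the point $\sum_{k\in C}e_k-e_0$ for each clause $C$, and the point $\tau_{r(k)}(2e_k-e_0)$ for each literal $k$. A guard $\xi$ has the label $\lambda(\xi)$.
- The *probes* are the points $\rho_k:=s_{r(k)}(2e_k-e_0)$. The probe $\rho_k$ has the label $(1-\delta)s_{r(k)}/2$.

A positive network $F$ is *$\eta$-accurate* if it fits all these labels to within $\eta$ and each coefficient of $F^{\rm lin}$, including the constant, is within $\eta$ of the corresponding coefficient of $\lambda$.

The probes force some units to switch off, and the guards restrict which units can do so. The order of the scales represents the order of the moves.

A fair solution defines a *strategy network* as follows. For each $j\in\{0,\dots,R\}$ and each assignment $h$ to the first $j$ blocks that has positive probability, there is a node $v_h$ of *level* $j$. Its preactivation is
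$$\tau_R+\xi_0+\sum_{k\text{ true under }h}\xi_k\quad(j=R),\qquad\quad\sum_{h'}\Pr[h'\mid h]\,v_{h'}-(\tau_{j+1}-\tau_j)\quad(j<R), \tag{3}$$
where $h'$ ranges over the extensions of $h$ by one block. The node of level zero is the output, and all other nodes $v_h$ are ReLU units.

**Proposition 9 (From strategies to networks).** *The strategy network of a fair solution fits all test points exactly and equals $\lambda$ on $[0,\infty)^{K+1}$.*

The converse holds for positive networks of any shape. Let $T$ be the number of guards, and put $\eta_0:=\delta s_1/(26T)$.

**Proposition 10 (From networks to strategies).** *If some positive network is $\eta_0$-accurate, then the prover has a winning strategy.*

### 3.4 Compression of the Inputs

Each test point involves at most three literals. We exploit this with the classical construction behind neighborly polytopes (Gale, 1963). Identify $p\in\mathbb R^7$ with the polynomial $p(z)=\sum_{j=0}^6p_jz^j$. Then $\sigma(p(k))$ is a ReLU unit with positive weights, and it will stand for the input $\xi_k$. Put
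$$\Sigma(p):=\frac12\sum_{k=1}^K\sigma(p(k)).$$
For $k\in S\subset\{1,\dots,K\}$ with $|S|\le3$, define
$$p_{S,k}(z):=3\bigl(1-(z-k)^2\bigr)\prod_{j\in S\setminus\{k\}}\Bigl(\frac{z-j}{k-j}\Bigr)^2,\qquad q_k(z):=3-(3K^6+3)(z-k)^2.$$
Both polynomials equal $3$ at $k$, and $p_{S,k}$ vanishes on $S\setminus\{k\}$. Moreover,
$$q_k\le-3K^6\le p_{S,k}\le0\qquad\text{on }\{1,\dots,K\}\setminus\{k\}. \tag{4}$$
For a test point $\xi$, let $S:=\{k\ge1:\xi_k>0\}$ and $p_\xi:=\sum_{k\in S}(\xi_k/3)\,p_{S,k}$. Then
$$\sigma(p_\xi(k))=\xi_k\qquad\text{for all }k\in\{1,\dots,K\}. \tag{5}$$

Let $\mathcal P$ consist of the polynomials $0$, $p_{S,k}$, $q_k/2$, $q_k-p_{S,k}$, and $p_\xi$. Let $H$ be the smallest integer that bounds their coefficients in absolute value, and let $p_*:=-H\mathbf 1$. The data set $\mathcal D$ in $\mathbb R^8$ consists of

- the points $(p,t)$ with $p\in\mathcal P\cup\{p_*\}$ and $t\in\{1,2,3\}$, labeled $t-1+\Sigma(p)$;
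- the point $(p_\xi,1+\xi_0)$ for each test point $\xi$, with the label of $\xi$.

**Proposition 11 (Compression).** *There is an absolute constant $C_0\in\mathbb N$ such that the following holds. If a positive network on $\mathbb R^8$ fits $\mathcal D$ to within $\eta$, then some positive network on $\mathbb R^{K+1}$ is $C_0\eta$-accurate.*

## 4 Auxiliary Results

We now state three lemmas.

### 4.1 Properties of Positive Networks

Call a function $f$ on the nodes *additive* at a noninput node $v$ if $f(v)=\sum_uw_{vu}f(u)$, and *superadditive* there if $f(v)\ge\sum_uw_{vu}f(u)$. Write $\mu_i(v)$ for the slope of $v^{\rm lin}$ in the $i$th input.

**Lemma 12 (Basic properties).** *The following holds in every positive network.*

1. *All nodes and preactivations are convex and coordinatewise nondecreasing.*
2. *Each $\mu_i$ is nonnegative and additive, and $|v(x)-v(x')|\le\sum_i\mu_i(v)|x_i-x_i'|$.*
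3. *The excess at a point $x$ is nonnegative and superadditive, and it vanishes at the input nodes. It is additive except at ReLU units whose preactivation at $x$ is negative.*

### 4.2 Exhausted Budgets

A network that attains its norm-based Lipschitz bound is severely restricted; compare Anil et al. (2019, Theorem 1). The next lemma is a quantitative statement of this type that does not depend on width or depth.

**Lemma 13 (Exhausted budgets).** *Let $g$ be a general network, $a\in\mathbb R^d$, $b:=a-\mathbf 1$, and $\Lambda\ge1$. There is a positive network $F$ such that*
$$|g(x)-F(x)|\le\Lambda\bigl(P(g)-g(a)+g(b)\bigr)\qquad\text{whenever }a-\Lambda\mathbf 1\le x\le a.$$

Thus, two data points turn a norm constraint into a sign constraint.

### 4.3 Normal Form for Formulas

The last lemma combines Tseitin's encoding of circuits with random masks.

**Lemma 14 (Normal form).** *From a quantified Boolean formula, one can compute in polynomial time a block game with two properties. If the formula is true, the game has a fair solution. If the prover has a winning strategy, the formula is true. For purely existential formulas, one block suffices.*

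## 5 Discussion

We have classified training under a path-norm constraint at every depth, in dimension nine and above. The second hidden layer ends polynomial-time solvability, and growing depth raises the complexity from NP to PSPACE. The reason is that a unit can average over many subnetworks, each of which makes its own choices. This resembles the alternation of chance and choice in the games against nature of Papadimitriou (1985).

The hard instances are well behaved in other respects. They are convex in function space, and by Lederer (2020, Theorem 1), their row-constrained parameterizations of width at least $2(n+1)^l$ admit a nonincreasing path from every point to a global minimum. These properties, therefore, do not even imply that the optimal value has a short certificate.

The main limitation is that the gap $\eta$ is exponentially small and the data span exponentially many scales. Our theorems concern worst-case training to polynomially many digits, the regime in which the shallow problem is tractable. They make no claim about inverse-polynomial accuracy on normalized data. They also leave out the dimensions below nine and Euclidean penalties such as weight decay. Without any bound on the depth, we prove PSPACE-hardness but no matching upper bound.

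## References

- C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.
- R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. Training fully connected neural networks is ∃ℝ-complete. *NeurIPS*, 2023.
- A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.
- T. Ergen and M. Pilanci. Path regularization: A convexity and sparsity inducing regularization for parallel ReLU networks. *NeurIPS*, 2023.
- V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.
- D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.
- J. Lederer. Optimization landscapes of wide deep neural networks are benign. arXiv preprint, 2020.
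- J. Nakhleh and R. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- C. Papadimitriou. Games against nature. *J. Comput. System Sci.*, 1985.
- M. Pilanci and T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- K. Prakhya, T. Birdal, and A. Yurtsever. Convex formulations for training two-layer ReLU neural networks. *ICLR*, 2025.
- L. Stockmeyer and A. Meyer. Word problems requiring exponential time. *STOC*, 1973.

## Appendix A. Proofs

### A.1 Proofs of Theorems 2, 3, and 4

**Proof of Theorem 2.** *Lower bounds.* Satisfiability is NP-complete, and the truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). Apply Theorem 3 with $c=0$ and $\varepsilon=\eta^2$. For $d>9$, pad the inputs with zeros.

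*Upper bounds.* Let $M\ge1$ be an integer that bounds the entries of $X$ in absolute value, so that $V_j\subset[-M,M]^n$. We have $\mathrm{OPT}=\min_{v\in V_l}\|Bv-y\|_2^2$. On this cube, the objective is Lipschitz in the supremum norm with constant $L:=2nB(BM+\|y\|_\infty)$. Choose a rational $\gamma>0$ of polynomial length such that $\gamma':=\gamma(2+M(n+d+1))$ satisfies $L(l+1)\gamma'\le\varepsilon/2$.

A *grid vector* has entries in $\gamma\mathbb Z\cap[-M,M]$. We certify grid vectors $z\in\mathbb R^n$ recursively.

- $z$ is *$0$-certified* if $\|z-Xa\|_\infty\le\gamma'$ for a grid vector $a$ with $\|a\|_1\le1$.
- $z$ is *$(j+1)$-certified* if $\|z-\sum_{i=1}^{n+1}a_i\sigma(z_i)\|_\infty\le\gamma'$ for a grid vector $a$ with $\|a\|_1\le1$ and $j$-certified $z_1,\dots,z_{n+1}$.

Rounding a point of $V_j$ toward zero gives a $j$-certified vector. Indeed, round the coefficients and the vectors in Proposition 5 toward zero as well, and use induction; the resulting error is at most $2\gamma+\gamma M\max\{d,n+1\}$. Conversely, a $j$-certified vector is within $(j+1)\gamma'$ of $V_j$, because $\sigma$ is $1$-Lipschitz and $\|a\|_1\le1$.

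Accept if some $l$-certified $z$ satisfies $\|Bz-y\|_2^2\le c+\varepsilon/2$. This rule accepts if $\mathrm{OPT}\le c$ and rejects if $\mathrm{OPT}>c+\varepsilon$. Depth-first enumeration stores $n+2$ grid vectors per level of the recursion, so it runs in polynomial space. For fixed $l$, an entire certifying tree has polynomial size, which gives membership in NP.

*One hidden layer.* The hyperplanes $x_i^\top a=0$ cut the $\ell_1$-ball into polytopes on which $a\mapsto\sigma(Xa)$ is linear. For fixed $d$, their vertices can be listed in polynomial time. The set $V_1$ is the convex hull of the vectors $\pm\sigma(Xa)$ at these vertices. Hence, (2) is a convex quadratic program of polynomial size. ∎

**Proof of Theorems 3 and 4.** Take the game of Lemma 14 and its data set $\mathcal D$. The set has polynomially many points of polynomial length, and it can be computed in polynomial time.

*Step 1: Nonnegative weights.* If the formula is true, let $F$ be the strategy network of a fair solution, and put
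$$G(p,t):=F\bigl(t-1,\sigma(p(1)),\dots,\sigma(p(K))\bigr).$$
This is a positive network. It interpolates $\mathcal D$ by Proposition 9 and (5). Conversely, if a positive network fits $\mathcal D$ to within $\eta_0/C_0$, then the formula is true by Propositions 11 and 10 and Lemma 14. This proves Theorem 4.

*Step 2: The data in $\mathbb R^9$.* Append the coordinate $x_9=-1$ to each point of $\mathcal D$. Add the points
$$a:=(H+3,\dots,H+3,0),\qquad b:=a-\mathbf 1,$$
and label each of them with its value of $t+x_9+\Sigma(p)$. Since $p(k)>0$ at both points, their labels differ by
$$B:=2+\frac12\sum_{k=1}^K\sum_{j=0}^6k^j.$$
Put $\Lambda:=2H+3$, $\eta:=\eta_0/(C_0(1+3\Lambda))$, and $l_0:=R+1$. All inputs lie between $a-\Lambda\mathbf 1$ and $a$, and all have $t\ge0$.

*Step 3: True formulas.* We bring $G$ into the form (1). The first hidden layer consists of $\sigma(t)$, the units $\sigma(p(k))$, and the unit $\sigma(-x_9)$. This last unit is copied into every later hidden layer with weight one. The next $R$ hidden layers contain the levels $R,\dots,1$ of the strategy network.

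After substituting $\xi_0=t-1$, the biases in (3) are $-(1-\tau_R)$ at level $R$ and $-(\tau_{j+1}-\tau_j)$ at level $j<R$. Replace each bias by an edge of that weight from the preceding copy of $\sigma(-x_9)$. The resulting network $g$ agrees with $G$ when $x_9=-1$ and $t\ge0$, so it fits $\mathcal D$ and $b$. At $a$, the copies vanish, no ReLU truncates, and $g(a)=t+\Sigma(p)$, as required.

For each level, the weights of the paths from its nodes to the output sum to one. Therefore:

- the paths from $t$ contribute $1$ to $P(g)$;
- the paths from $x_9$ contribute $(1-\tau_R)+\sum_{j<R}(\tau_{j+1}-\tau_j)=1$;
- the paths through $\sigma(p(k))$ contribute $\Pr[k\text{ true}]\sum_jk^j=\frac12\sum_jk^j$.

Hence, $P(g)=B$. Larger depths are reached by copying the first hidden layer with identity matrices.

*Step 4: False formulas.* Suppose that a general network $g$ with $P(g)\le B+\eta$ fits all labels to within $\eta$. Then $P(g)-g(a)+g(b)\le3\eta$. Apply Lemma 13 and fix $x_9=-1$. This gives a positive network on $\mathbb R^8$ that fits $\mathcal D$ to within $(1+3\Lambda)\eta=\eta_0/C_0$. By Step 1, the formula is true. ∎

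### A.2 Proof of Proposition 5

A network of depth $j+1$ has the form $g=\sum_ia_i\sigma(g_i)$, where the $g_i$ have depth $j$ and $P(g)=\sum_i|a_i|P(g_i)$. Terms with $P(g_i)=0$ vanish, and the others can be rescaled to $P(g_i)=1$. Conversely, any such sum is a network of depth $j+1$: place the $g_i$ in disjoint blocks. Since $0\in V_j$, the set $V_{j+1}$ is thus the convex hull of $\sigma(V_j)\cup-\sigma(V_j)$. Carathéodory's theorem reduces every convex combination to $n+1$ terms. Compactness follows by induction. ∎

### A.3 Proof of Proposition 9

By (3), a node of level $j$ has the linearization
$$v_h^{\rm lin}(\xi)=\tau_j+\xi_0+\sum_{k=1}^K\Pr[k\text{ true}\mid h]\,\xi_k. \tag{6}$$
If all these values are nonnegative, no ReLU truncates, and the output is $\lambda(\xi)$. This is the case on $[0,\infty)^{K+1}$, which contains the origin. It is the case at the guard of a clause, because the clause is always satisfied. At the guard of a literal in block $r$, the value (6) equals $\tau_j$ for $j<r$ by fairness, and it is at least $\tau_j-\tau_r\ge0$ for $j\ge r$. Hence, all guards are fitted.

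Now consider a probe $\rho_k$, and let $r:=r(k)$. At the levels $j>r$, the value (6) is at least $\tau_j-s_r>0$, so nothing is truncated there. A unit of level $r$ thus outputs $\tau_r+s_r$ if $k$ is true and $\sigma(\tau_r-s_r)=0$ otherwise. By fairness and (3), each node of level $j<r$ then outputs $\tau_j+(s_r-\tau_r)/2$. For $j=0$, this is the label of the probe. ∎

### A.4 Proof of Proposition 10

The prover moves from the output toward the inputs and keeps the slopes of all falsified literals small. Let $F$ be $\eta_0$-accurate. Every test point satisfies $\|\xi\|_1\le4$, so $|F^{\rm lin}(\xi)-\lambda(\xi)|\le5\eta_0$. Since $\lambda(\rho_k)=0$, the excess of the output is at most $6\eta_0$ at each guard and at least $(1-\delta)s_{r(k)}/2-6\eta_0$ at $\rho_k$.

*Step 1: Making the guards exact.* Let $\beta(v)$ be the sum of the excesses of $v$ over all guards. By Lemma 12, $\beta$ is superadditive. Raise the bias of each noninput node $v$ by $\beta(v)-\sum_uw_{vu}\beta(u)\ge0$. This decreases no node, changes no slope, and raises $v^{\rm lin}$ by exactly $\beta(v)$. At a guard, the new linearization of a ReLU unit is thus at least the old value of that unit, which is nonnegative.

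From now on, we work with the modified network. Write $\theta(v):=v^{\rm lin}(0)$. The three types of guards show that every ReLU unit satisfies
$$\theta\ge0,\qquad\sum_{k\in C}\mu_k\ge\mu_0-\theta,\qquad2\mu_k\ge\mu_0-\theta/\tau_{r(k)} \tag{7}$$
for all clauses $C$ and literals $k$. The excess of the output has dropped by at most $6T\eta_0$ at any point.

*Step 2: Silent units.* For each literal $k$ and node $v$, define
$$f_k(v):=\frac{v(\rho_k)-v^{\rm lin}(\rho_k)}{s_{r(k)}},\qquad\nu_k(v):=\mu_{\bar k}(v)-f_k(v).$$
At the output,
$$\nu_k\le\frac12+\eta_0-\frac{1-\delta}2+\frac{(6+6T)\eta_0}{s_1}\le\delta. \tag{8}$$

Call a ReLU unit *$k$-silent* if its preactivation at $\rho_k$ is negative. By Lemma 12, $f_k$ and $\nu_k$ are additive at all other noninput nodes. A $k$-silent unit outputs zero at $\rho_k$, and its linearization there is at most its preactivation. Hence, at such a unit,
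$$0<f_k=\mu_0-2\mu_k-\theta/s_{r(k)}.$$
Together with $\theta\ge0$, this gives
$$\mu_0>0,\qquad\theta<s_{r(k)}\mu_0,\qquad f_k\le\mu_0. \tag{9}$$
Using (7) for the clause $\{k,\bar k\}$ and $s_{r(k)}\le1$, we also obtain
$$\nu_k=\mu_k+\bigl(\mu_k+\mu_{\bar k}-\mu_0+\theta/s_{r(k)}\bigr)\ge\mu_k. \tag{10}$$

Call a node *$r$-regular* if

- $\mu_0>0$;
- $\sum_{k\in C}\mu_k\ge\mu_0/2$ for all clauses $C$;
- $\mu_k\ge\mu_0/4$ for all literals with $r(k)>r$.

The output is $0$-regular, because its slopes are within $\eta_0$ of those of $\lambda$ and each clause has at least two literals. Every $k$-silent unit is $r(k)$-regular by (7) and (9), because $s_r\le1/2$ and $\tau_{r'}\ge2s_r$ for $r'>r$.

*Step 3: A potential.* The function $\nu_k$ is nonnegative at the inputs and, by (10), at the $k$-silent units. It is additive elsewhere, so it is nonnegative everywhere. Put
$$\kappa_k:=\min\{\mu_k,\nu_k\}\ge0.$$
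This function is superadditive. At a node that is not $k$-silent, it is a minimum of two additive functions. At a $k$-silent unit, (10) gives $\kappa_k(v)=\mu_k(v)\ge\sum_uw_{vu}\kappa_k(u)$. For a set $A$ of literals, the potential
$$E_A:=\sum_{k=1}^K\kappa_k+\sum_{k\in A}\mu_k$$
is therefore nonnegative and superadditive. Moreover,
$$E_{A\cup\{k\}}(v)\le2E_A(v)\qquad\text{whenever }\mu_k(v)\le\nu_k(v). \tag{11}$$

*Step 4: The strategy.* Suppose that $i$ variables have been set, the last of them in block $r$, with $r=0$ if $i=0$. Let $A$ be the set of literals falsified so far. The prover maintains an $r$-regular node $v$ with
$$E_A(v)\le16^{\,i-N}\mu_0(v)/8. \tag{12}$$
Initially, $v$ is the output. Then (12) holds because $E_\emptyset(v)\le2N\delta=16^{-N}/16$ by (8), and $\mu_0(v)\ge1/2$.

Consider the next variable. If it opens a new block, then both of its literals have slope at least $\mu_0(v)/4$ by regularity. Otherwise, the prover sets it. By regularity for the tautology, one of its literals has slope at least $\mu_0(v)/4$, and the prover makes that literal true. In either case, the newly falsified literal $k$ satisfies
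$$\mu_{\bar k}(v)\ge\mu_0(v)/4.$$

If $\mu_k(v)\le\nu_k(v)$, the prover keeps $v$. This node is $r(k)$-regular, and (11) preserves (12).

Otherwise, $\nu_k(v)=\kappa_k(v)\le\mu_0(v)/8$ by (12), so $f_k(v)\ge\mu_0(v)/8$. Follow all paths backward from $v$, and stop each one at the first $k$-silent unit or input that it meets. For a $k$-silent unit $u$, let $W_u$ be the sum of the weight products of the paths stopped at $u$. The function $f_k$ is additive along these paths and vanishes at the inputs. Hence, (9) and the superadditivity of $E_A$ give
$$\sum_uW_u\,\mu_0(u)\ge\sum_uW_uf_k(u)=f_k(v)\ge\frac{\mu_0(v)}8,\qquad\sum_uW_uE_A(u)\le E_A(v).$$
Some $k$-silent unit $u$ thus satisfies
$$\frac{E_A(u)}{\mu_0(u)}\le8\,\frac{E_A(v)}{\mu_0(v)}.$$
The prover moves to $u$. This unit is $r(k)$-regular, and (10) and (11) establish (12) for $i+1$.

After $N$ moves, $\sum_{k\in A}\mu_k(v)\le\mu_0(v)/8$. By regularity, no clause is contained in $A$. Hence, the prover wins. ∎

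### A.5 Proof of Proposition 11

We cut the network at the units that are off at one reference point. Convexity then forces these units to be close to combinations of the features $\sigma(p(k))$. Let $G$ fit $\mathcal D$ to within $\eta$. All constants in $O(\eta)$ are absolute.

*Step 1: The cut.* Let $x_*:=(p_*,2)$, and let $\mathcal O$ be the set of ReLU units with negative preactivation at $x_*$. Delete their incoming edges and regard them as additional inputs. This gives a positive network $U$ with a linearization of the form
$$J(p,t)+\sum_{v\in\mathcal O}W_v\,v,\qquad J(p,t)=\alpha+\beta t+\langle\gamma,p\rangle,$$
where $\beta$, the entries of $\gamma$, and the $W_v$ are nonnegative. Let $Z:=\sum_{v\in\mathcal O}W_vv$, now with each $v$ denoting the function that it computes in $G$. Then $Z\ge0$ and $Z(x_*)=0$. By Lemma 12,
$$G\ge J+Z\ \text{ everywhere},\qquad G=J+Z\ \text{ on }\{x\ge x_*\},$$
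because the remaining ReLU units have nonnegative preactivations on that set.

In particular, $J\le G$, with equality at $x_*$. The points $x_*$, $(p_*,1)$, $(p_*,3)$, and $(0,2)$ have the labels $1$, $0$, $2$, and $1$. Comparing $J$ with $G$ at these points yields
$$|\beta-1|\le2\eta,\qquad H\|\gamma\|_1\le2\eta.$$
Hence, $|J(p,t)-(t-1)|\le9\eta$ for $\|p\|_\infty\le H$ and $t\in[0,3]$. It follows that
$$|Z(p,t)-\Sigma(p)|\le10\eta\qquad\text{for }p\in\mathcal P,\ t\in\{2,3\}. \tag{13}$$

*Step 2: The units on the cut.* Write $a_v\approx b_v$ if $\sum_{v\in\mathcal O}W_v|a_v-b_v|=O(\eta)$, and abbreviate $v(p):=v(p,2)$. Fix a test point $\xi$ with $S:=\{k\ge1:\xi_k>0\}$. Note that $\sum_{k\in S}\xi_k\le3$ and $1+\xi_0\in[0,1]$. Each $v\in\mathcal O$ is nonnegative, convex, and nondecreasing. Therefore, for $k\in S$,
$$
\begin{aligned}
&0\le v(0),\qquad 0\le v(q_k-p_{S,k}),\\
&v(q_k/2)\le\tfrac12v(p_{S,k})+\tfrac12v(q_k-p_{S,k}),\\
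&v(p_\xi)\le\sum_{j\in S}\tfrac{\xi_j}3\,v(p_{S,j})+\Bigl(1-\sum_{j\in S}\tfrac{\xi_j}3\Bigr)v(0).
\end{aligned}
$$
By (4) and (5), the values of $\Sigma$ at $0$, $q_k-p_{S,k}$, $q_k/2$, $p_{S,k}$, and $p_\xi$ are $0$, $0$, $3/4$, $3/2$, and $\frac12\sum_{j\in S}\xi_j$. So all four inequalities are equalities for $\Sigma$. By (13), their nonnegative slacks have $W$-weighted sums of order $O(\eta)$. Hence, each of them also holds with $\approx$. With $c_{vk}:=\frac23v(q_k/2)\ge0$, which does not depend on $\xi$, we obtain
$$v(p_{S,k})\approx3c_{vk},\qquad v(p_\xi)\approx\sum_{k=1}^Kc_{vk}\xi_k.$$

Monotonicity and convexity in $t$ give
$$0\le v(p_\xi,2)-v(p_\xi,1+\xi_0)\le2\bigl(v(p_\xi,3)-v(p_\xi,2)\bigr).$$
The right-hand side has weighted sum at most $40\eta$ by (13). We conclude that
$$v(p_\xi,1+\xi_0)\approx\sum_{k=1}^Kc_{vk}\xi_k. \tag{14}$$

*Step 3: The new network.* Define $F(\xi)$ by feeding $U$ with $p=0$, with $t=1+\xi_0$, and with $\sum_kc_{vk}\xi_k$ in place of each $v\in\mathcal O$. This is a positive network. By Lemma 12 for $U$, by (14), and by $H\|\gamma\|_1\le2\eta$,
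$$|F(\xi)-G(p_\xi,1+\xi_0)|=O(\eta)$$
at every test point. Finally,
$$F^{\rm lin}(\xi)=J(0,1)+\beta\xi_0+\sum_{k=1}^K\tfrac23Z(q_k/2,2)\,\xi_k.$$
By Step 1, these coefficients are within $O(\eta)$ of $0$, $1$, and $1/2$. ∎

### A.6 Proof of Lemma 12

We use induction along the graph. The first statement holds because $\sigma$ is convex and nondecreasing and the weights are nonnegative. The second holds because $v^{\rm lin}=b_v+\sum_uw_{vu}u^{\rm lin}$ and $\sigma$ is $1$-Lipschitz. For the third, the preactivation of $v$ exceeds $v^{\rm lin}$ by exactly $\sum_uw_{vu}(u-u^{\rm lin})$. Moreover, $\sigma(z)\ge z$, with equality for $z\ge0$. ∎

### A.7 Proof of Lemma 13

Let $v$ be a node or a preactivation, where a preactivation has the path norm of its node. For a sign $\omega\in\{\pm1\}$, put $\Delta_v:=\omega(v(a)-v(b))$. We show by induction, for both signs, that there is a positive network $F_v$ with $F_v(a)=0$ and
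$$\bigl|\omega(v(x)-v(a))-F_v(x)\bigr|\le\Lambda\bigl(P(v)-\Delta_v\bigr)\qquad\text{for }a-\Lambda\mathbf 1\le x\le a. \tag{15}$$
The lemma then follows with $\omega=1$ and $F:=g(a)+F_g$.

If $\Delta_v\le0$, take $F_v:=0$. This works because $v$ is $P(v)$-Lipschitz in the supremum norm. It covers the inputs with $\omega=-1$. For the $i$th input with $\omega=1$, take $F_v(x):=x_i-a_i$.

For an affine combination $v=b_v+\sum_uw_{vu}u$, apply the induction hypothesis to each $u$ with the sign $\omega\operatorname{sign}(w_{vu})$, and take $F_v:=\sum_u|w_{vu}|F_u$. Then (15) follows from
$$P(v)-\Delta_v=\sum_u|w_{vu}|\bigl(P(u)-\Delta_u\bigr).$$

It remains to treat $v=\sigma(u)$ with $\Delta_v>0$. Use the same sign $\omega$ for $u$, and put
$$\phi(z):=\omega\bigl(\sigma(u(a)+\omega z)-\sigma(u(a))\bigr).$$
This function is nondecreasing and $1$-Lipschitz, it vanishes at zero, and it maps $\omega(u(x)-u(a))$ to $\omega(v(x)-v(a))$. In particular, $\phi(-\Delta_u)=-\Delta_v$, so $0<\Delta_v\le\Delta_u$.

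If $\omega=1$, then $F_v:=\phi\circ F_u$ is a positive network. Its error is at most $\Lambda(P(v)-\Delta_u)$, which proves (15).

If $\omega=-1$, let $\gamma:=\sigma(-u(a))$. For $z\le0$, we have $\phi(z)=\min\{0,z+\gamma\}$. Hence, $\gamma=\Delta_u-\Delta_v$, and $|\phi(z)-z|\le\gamma$ for $z\le0$. Since $F_u(x)\le F_u(a)=0$, the choice $F_v:=F_u$ has error at most
$$\Lambda\bigl(P(v)-\Delta_u\bigr)+\Delta_u-\Delta_v\le\Lambda\bigl(P(v)-\Delta_v\bigr).\qquad∎$$

### A.8 Proof of Lemma 14

Write the formula as $Q_1\zeta_1\cdots Q_m\zeta_m\,\psi(\zeta)$. A universal variable $\zeta_i$ becomes a block $(z_i)$, with $\zeta_i:=z_i$. An existential variable becomes a block $(z_i',z_i)$, with $\zeta_i:=z_i'z_i$. Compute $\psi$ from the new variables by a circuit of NOT gates and binary AND gates.

The last block starts with a mask $z_*$ and contains a variable $\hat w$ for each input or gate $w$ of the circuit. We impose

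- $\hat w=z_*w$ for each input $w$;
- $\hat w=-\hat u$ for each gate $w=\neg u$;
- $\hat w=\operatorname{maj}(\hat u,\hat u',-z_*)$ for each gate $w=u\wedge u'$;
- $\hat w=z_*$ for the output $w$.

Each condition is a conjunction of clauses with at most three literals. For the majority, these clauses state that $\hat w$ agrees with any two arguments that agree with each other. A clause with a single literal can be split on another variable into two clauses with two literals. Since the majority is an odd function, the conditions hold if and only if $\hat w=z_*w$ for all $w$ and $\psi(\zeta)$ is true.

Suppose that the formula is true. Draw the first variables of the blocks independently and uniformly. Choose the existential $\zeta_i$ by a winning strategy for the formula, and put $z_i:=z_i'\zeta_i$ and $\hat w:=z_*w$. Every variable is then the first variable of its block times a function of the earlier blocks. This is a fair solution.

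Conversely, a winning strategy of the prover also wins when the adversary always chooses $z_i'=1$. It then witnesses that the formula is true.

For a purely existential formula, take a circuit for $\psi(\zeta)$, keep only the last block, and omit the conditions on the inputs. A satisfying assignment of $\psi$, multiplied by a uniform mask, gives a fair solution. Any assignment that satisfies the clauses gives a satisfying assignment of $\psi$ after the mask is removed. ∎
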